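# Short Proofs of the Error Bounds and Convergence Results for Coarse-Grained and Fine-Grained Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Yang, He and Goh gave two error bounds for state aggregation and four convergence results for two multiagent learning algorithms. We give short proofs of all six, stating the hypotheses that the original proofs use tacitly. For a finite system whose discount rate is constant on blocks, one inequality yields the error bound $\delta/(1-\alpha)$ under their assumptions A1–A3. For this bound, their assumption A4 and the penalty charged for its failure are both unnecessary. With the usual learning rates and stationary sampling within each aggregated transition, the coarse-grained algorithm converges by a change of variable and a lim sup. With independent episodes and one learning rate per episode, the fine-grained algorithm converges under a fixed policy for small discount rates. Its restricted policy iteration converges for small step-weights when policy evaluation is exact and Lipschitz. We quote only the contraction principle and two textbook martingale theorems.

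**Keywords:** multiagent system, reinforcement learning, state aggregation, stochastic approximation.

## 1. Introduction

Agents that learn to coordinate usually work with an aggregated description of their environment. This raises two questions: how much accuracy aggregation costs, and whether learning on the aggregated system converges. Chen et al. [4] addressed both for cooperative task-oriented environments. Their Theorems 1 and 2 bound the aggregation error. Their Propositions 1–4 establish convergence of a "*coarse-grained*" and a "*fine-grained*" algorithm. Since none of the six is singled out as the main result, we prove them all.

The original arguments use two inductions along value iteration, a computation with matrix series, and four imported theorems on stochastic approximation. We use none of these. The simplification has three aspects.

First, we compare two concrete transitions with each other, rather than with their aggregate. The largest gap $\sigma$ within an aggregate satisfies $\sigma\le\delta+\alpha\sigma$. This proves both error bounds and improves the second.

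Second, we add the tail of the noise series to the error of the coarse-grained algorithm. The noise cancels, and the upper limit $\ell$ of what remains satisfies $\ell\le\alpha\ell$. The auxiliary averaging process of the usual proofs is not needed.

Third, the mean matrix of the fine-grained algorithm is visibly negative definite on the span of the features when the discount rate is zero. Continuity then replaces the matrix series.

Three hypotheses are used in the proofs of [4] but are missing from its statements:

1. the discount rate is constant on each block of states;
2. the outcomes of an aggregated transition have a stationary distribution;
3. in restricted policy iteration, the result of policy evaluation is a Lipschitz function of the policy parameters.

We show by example that the first two cannot simply be dropped. Without the third, no step-weight meets the selection criterion of [4].

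Section 2 sets up the model. Section 3 proves the error bound and describes the algorithms, and Section 4 proves their convergence. Section 5 gives examples, Section 6 discusses related work, and Section 7 concludes.

## 2. Modeling the coordination problem

Tasks and constraints enter the results of [4] only through the transitions, rewards and features that they generate. We therefore start from these.

### 2.1. Transitions and qualities

There are finitely many *states* and *methods*. A *transition* $x=(S,S',M)$ records that method $M$, performed in state $S$, is expected to lead to $S'$. Each pair $(S,M)$ occurs in at most one transition. Assumption A\* says that the expected state is always the one reached.

Write $R(x)=R(S,S')$ for the reward and $\mathrm{Out}(S)$ for the set of transitions leaving $S$. An average over an empty set is zero. Given discount rates $0\le\alpha_{S'}\le\alpha<1$, the *quality function* is defined by

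$$Q^*(x)=R(x)+\alpha_{S'}\operatorname*{Avg}_{y\in\mathrm{Out}(S')}Q^*(y). \tag{1}$$

The right side is a contraction in the maximum norm, so the solution exists and is unique.

### 2.2. Partitions

States and methods are partitioned into *blocks*. For state blocks $B,B'$ and a method block $B^M$, consider the set of transitions $(S,S',M)$ with $S\in B$, $S'\in B'$ and $M\in B^M$. When this set is nonempty we call it a *class* from $B$ to $B'$. Let $\omega(B)$ be the set of classes leaving $B$. In this language the partition assumptions of [4] are as follows.

**A1–A3** If $c\in\omega(B)$, each $S\in B$ is the start of exactly one transition of $c$, denoted by $c[S]$.

**A4** If $c$ is a class from $B$ to $B'$, each $S'\in B'$ is the end of exactly one transition of $c$.

Thus, under A1–A3,

$$\mathrm{Out}(S)=\{c[S]:c\in\omega(B)\}\qquad(S\in B). \tag{2}$$

The *aggregated quality* of a class is $\bar Q(c)=\operatorname{Avg}_{x\in c}Q^*(x)$. Let $\delta$ be any number with $|R(x)-R(y)|\le\delta$ whenever $x$ and $y$ lie in the same class. The maximum reward span of [4] is such a number.

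## 3. Aggregation and the learning algorithms

### 3.1. The Error Bound

**Theorem 1.** *Assume A1–A3, and assume that the discount rate is constant on each state block.*[1] *Then for every class $c$ and every $x\in c$,*

$$|Q^*(x)-\bar Q(c)|\le\frac{\delta}{1-\alpha}.$$

**Proof.** Let $\sigma\ge0$ be the largest value of $Q^*(x)-Q^*(y)$ over pairs $x,y$ in a common class, and take a pair attaining it. Their end states $S',T'$ lie in one block $B'$. By (1) and (2),

$$\sigma=R(x)-R(y)+\alpha_{S'}\operatorname*{Avg}_{c'\in\omega(B')}\Big(Q^*(c'[S'])-Q^*(c'[T'])\Big)\le\delta+\alpha\sigma .$$

Hence $\sigma\le\delta/(1-\alpha)$. Each $\bar Q(c)$ is an average of qualities in $c$, so it is within $\sigma$ of each of them. □

Theorem 1 of [4] is this bound under the further assumption A4. Theorem 2 of [4] drops A4 but obtains only $(\delta+\alpha\Delta)/(1-\alpha)$, where $\Delta\ge0$ comes from an additional hypothesis. Both follow from Theorem 1.

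### 3.2. Coarse-grained Learning Algorithm

From now on, as in [4], there is a single discount rate $\alpha$. Learning rates lie in $[0,1]$.

The algorithm keeps a table $Q_t$ indexed by classes. At step $t$ an agent tries a transition of class $c_t$, receives a reward $r_t$, and reaches a block $B_t$. The table is updated by

$$Q_{t+1}(c)=Q_t(c)+\gamma_t(c)\Big[r_t+\alpha\operatorname*{Avg}_{\omega(B_t)}Q_t-Q_t(c)\Big], \tag{3}$$

where $\gamma_t(c)=0$ for $c\ne c_t$. This is rule (22) of [4].

Rule (20) of [4] is stated under A\* and A1–A4. For a class $c$ ending in $B'$, it gives $c'\in\omega(B')$ the weight $|c'|/(\varphi\,|c|)$, where $\varphi$ is the number of transitions leaving a state of $B'$. But A1–A4 give $|c'|=|B'|=|c|$ and $\varphi=|\omega(B')|$. Rule (20) is therefore also (3).

We use two conditions, each required for every class $c$.

**C1** With probability 1, $\sum_t\gamma_t(c)=\infty$ and $\sum_t\gamma_t(c)^2\le\Gamma$, for a constant $\Gamma$.

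**C2** Condition on the outcomes of the first $n-1$ updates of $c$ and on the rates of its first $n$ updates. Then the mean reward $\bar r(c)$ at the $n$th update, and the distribution $p(\cdot\mid c)$ of the block reached, depend only on $c$.

Condition C1 is the usual one. The proof of Proposition 2 in [4] uses C2, with conditioning on the entire history, when it defines its mean operator and declares the noise centered. Our version involves only the history of one class and is weaker.

### 3.3. Fine-grained Learning Algorithm

This algorithm adjusts a vector $b$ of fuzzy rule outputs, starting from $b_0=0$. An episode has at most $\mathcal N$ steps. Step $i$ supplies a feature vector $\phi_i$, an average $\tilde\phi_i$ of successor feature vectors, and a number $\rho_i$ that collects the reward and the coarse-grained terms. These take finitely many values. The temporal difference and the eligibility vector are

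$$d_i(b)=\rho_i+(\alpha\tilde\phi_i-\phi_i)^Tb,\qquad Z_i=\sum_{m\le i}(\alpha\lambda)^{i-m}\phi_m ,$$

with $\lambda\in[0,1]$. After episode $t$,

$$b_{t+1}=b_t+\gamma_t\sum_iZ_id_i(b_t)=b_t+\gamma_t(A_tb_t+D_t), \tag{4}$$

where $A_t=\sum_iZ_i(\alpha\tilde\phi_i-\phi_i)^T$ and $D_t=\sum_iZ_i\rho_i$.

As in the proof in [4], there is one deterministic rate per episode, and the episodes under a *fixed policy* are independent and identically distributed. We also treat the *online form*, which adds $\gamma_tZ_id_i(b)$ after each step, using the current $b$.

Put $A=E[A_t]$ and $D=E[D_t]$. Let $V$ be the span of the vectors $\phi_i$ that occur with positive probability. Call $\alpha$ *proper* if $v^TAv<0$ for all nonzero $v\in V$. The discount rates admitted in [4] are chosen to make $A$ negative definite, so they are proper.

In *restricted policy iteration*, a vector $b$ determines a policy, and $G(b)$ denotes the limit of (4) under that policy. With step-weight $\theta>0$ (written $\delta$ in [4]), successive phases follow

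$$b_{k+1}=\operatorname{trap}\big((1-\gamma_k)b_k+\gamma_k\theta G(b_k)\big),\qquad b_0=0. \tag{5}$$

Fix any norm. The function $\operatorname{trap}$ takes values in a closed ball $\mathit{Re}$ about $0$, and it is the identity on $\{\|b\|<\nu\}\subseteq\mathit{Re}$.

## 4. Convergence of the learning algorithms

We use two facts from probability [20]. A martingale bounded in $L^2$ converges with probability 1. A nonnegative supermartingale converges with probability 1 to a finite limit.

We first prove the theorem behind both coarse-grained results. Propositions 1–4 are then numbered as in [4].

**Theorem 2.** *Assume C1 and C2. If a table $q$ satisfies*

$$q(c)=\bar r(c)+\alpha\sum_Bp(B\mid c)\operatorname*{Avg}_{\omega(B)}q\qquad\text{for all }c, \tag{6}$$

*then the iterates (3) converge to $q$ with probability 1.*

**Proof.** Let $\xi_t=r_t+\alpha\operatorname{Avg}_{\omega(B_t)}q-q(c_t)$. These numbers are bounded. By C2 and (6), the terms $\gamma_t(c)\xi_t$ at the successive updates of a class $c$ are martingale differences. By C1 their partial sums are bounded in $L^2$. So, with probability 1, all the tails

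$$\eta_t(c)=\sum_{s\ge t}\gamma_s(c)\xi_s$$

exist and tend to $0$. Fix a run on which this and C1 hold, and let $\|\cdot\|$ be the maximum norm.

Put $z_t=Q_t-q+\eta_t$. Since $\eta_{t+1}(c)=\eta_t(c)-\gamma_t(c)\xi_t$, the noise cancels in (3), leaving

$$z_{t+1}(c)=(1-\gamma_t(c))z_t(c)+\gamma_t(c)\Big[\eta_t(c)+\alpha\operatorname*{Avg}_{\omega(B_t)}(z_t-\eta_t)\Big].$$

Therefore

$$|z_{t+1}(c)|\le(1-\gamma_t(c))|z_t(c)|+\gamma_t(c)\big[\alpha\|z_t\|+2\|\eta_t\|\big]. \tag{7}$$

By induction, $\|z_t\|\le\max\{\|z_0\|,\ 2\sup_s\|\eta_s\|/(1-\alpha)\}$. Hence $\ell=\limsup_t\|z_t\|$ is finite.

Take any $a>\alpha\ell$. For large $t$ the bracket in (7) is at most $a$, so

$$|z_{t+1}(c)|-a\le(1-\gamma_t(c))\big(|z_t(c)|-a\big).$$

As $\sum_t\gamma_t(c)=\infty$, iterating gives $\limsup_t|z_t(c)|\le a$. There are finitely many classes, so $\ell\le a$. Thus $\ell\le\alpha\ell$, which forces $\ell=0$. Finally, $Q_t-q=z_t-\eta_t\to0$. □

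Proposition 1 of [4] concerns a simulation in which the members of a class are equally likely to be observed. We state this precisely as follows.

**C3** The transition used at the $n$th update of $c$ is uniform on $c$, conditionally on the transitions of the earlier updates of $c$ and the rates of its first $n$ updates.

**Proposition 1.** *Under A\*, A1–A4, C1 and C3, the coarse-grained algorithm converges to $\bar Q$ with probability 1.*

**Proof.** For a class $c$ ending in $B'$, condition C2 holds with $\bar r(c)=\operatorname{Avg}_cR$ and $p(B'\mid c)=1$. Average (1) over $x\in c$. By A4 the end state runs once through $B'$, so (2) gives

$$\bar Q(c)=\bar r(c)+\alpha\operatorname*{Avg}_{c'\in\omega(B')}\ \operatorname*{Avg}_{S'\in B'}Q^*(c'[S'])=\bar r(c)+\alpha\operatorname*{Avg}_{\omega(B')}\bar Q .$$

This is (6), and Theorem 2 applies. □

The small initial learning rate required in [4] is not needed. Moreover, under A\* and A1–A4, condition C3 follows from the simulation protocol of [4], which we formalize in three points.

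1. The system is episodic: there is no infinite chain of transitions, and an episode runs until no transition is available.
2. Given the earlier episodes and the starting block, the first state of an episode is uniform in that block.
3. In block $B$, the next class and its rate depend only on $B$, the entries of the table on $\omega(B)$, the classes already used in the episode, the earlier episodes, and independent randomization.

Indeed, by (2) a cycle of classes would lift to an infinite chain of transitions. So an episode visits no block twice, and the entries it consults are still those it started with. Its sequence of classes and rates is therefore independent of its first state, given the earlier episodes and the starting block.

By A1–A4, each class maps its starting block bijectively onto its ending block. Hence every transition of the episode is uniform in its class, given the earlier episodes and this whole sequence. A class occurs at most once per episode, so these data determine its earlier updates and its current rate. This proves C3.

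**Proposition 2.** *Under C1 and C2, for any partition, the iterates (3) converge with probability 1 to the unique solution of (6).*

**Proof.** The right side of (6) is an $\alpha$-contraction in the maximum norm, so it has a unique fixed point. Apply Theorem 2. □

We turn to the fine-grained algorithm.

**Proposition 3.** *For a fixed policy, every sufficiently small $\alpha$ is proper. If $\alpha$ is proper, $\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^2<\infty$, then (4) and its online form converge with probability 1 to the unique $b^*\in V$ with $Ab^*+D=0$.*

**Proof.** The matrix $A$ is a polynomial in $\alpha$. At $\alpha=0$ it equals $-E\sum_i\phi_i\phi_i^T$, which is negative definite on $V$. By continuity, all small $\alpha$ are proper.

Now let $\alpha$ be proper, and choose $\mu>0$ with $v^TAv\le-\mu|v|^2$ on $V$, where $|\cdot|$ is the Euclidean norm. Every $Z_i$ lies in $V$, so $b_t\in V$, $D\in V$ and $AV\subseteq V$. Since $A$ is injective on $V$, the vector $b^*$ exists and is unique. Put $e_t=b_t-b^*$.

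During episode $t$ the vector $b$ moves by $O(\gamma_t(1+|e_t|))$, because there are at most $\mathcal N$ steps with bounded coefficients. In particular, the online increment differs from that in (4) by $O(\gamma_t^2(1+|e_t|))$. The increment in (4) has conditional mean $\gamma_tAe_t$, given the earlier episodes $\mathcal F_t$. Expanding the square, we obtain in both forms, for a constant $K$ and all $t$ from some $T$ on,

$$E\big[|e_{t+1}|^2\mid\mathcal F_t\big]\le(1-2\mu\gamma_t)|e_t|^2+K\gamma_t^2(1+|e_t|^2)\le(1-\mu\gamma_t)|e_t|^2+K\gamma_t^2 .$$

Consequently,

$$|e_t|^2+\mu\sum_{T\le s<t}\gamma_s|e_s|^2+K\sum_{s\ge t}\gamma_s^2\qquad(t\ge T)$$

is a nonnegative supermartingale, and it converges with probability 1. Its middle term is then increasing and bounded. So $\sum_s\gamma_s|e_s|^2<\infty$, and $|e_t|$ converges. The limit is $0$ because $\sum_s\gamma_s=\infty$. □

**Proposition 4.** *Suppose that $\alpha$ is proper for the policy of every $b\in\mathit{Re}$, that $G$ is $L$-Lipschitz on $\mathit{Re}$, and that $\sum_k\gamma_k=\infty$. If $\theta L<1$ and the trap never alters an iterate, then (5) converges to a solution of $b=\theta G(b)$. These two conditions hold whenever $\theta(\|G(0)\|+L\nu)<\nu$.*

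**Proof.** Put $u_k=\theta G(b_k)-b_k$, so that $b_{k+1}-b_k=\gamma_ku_k$. From

$$u_{k+1}=(1-\gamma_k)u_k+\theta\big(G(b_{k+1})-G(b_k)\big)$$

we get $\|u_{k+1}\|\le\|u_k\|-(1-\theta L)\gamma_k\|u_k\|$. Summing shows that $\sum_k\gamma_k\|u_k\|<\infty$, so $b_k$ converges. The norms $\|u_k\|$ are nonincreasing, and their limit is $0$ because $\sum_k\gamma_k=\infty$. By continuity, the limit of $b_k$ solves $b=\theta G(b)$.

If $\theta(\|G(0)\|+L\nu)<\nu$, then $\theta L<1$ and $\theta G$ maps the convex set $\{\|b\|<\nu\}$ into itself. By induction the iterates stay in this set, where the trap is the identity. □

This covers the case treated in [4], whose proof omits the trap and selects $\theta$ so that $\theta G$ is a contraction. Such a $\theta$ exists exactly when $G$ is Lipschitz. In [4] its existence is inferred from continuity and boundedness, but these do not suffice: no positive multiple of $\sqrt{|b|}$ is a contraction near $0$. We make no claim for a merely continuous $G$.

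## 5. Examples: sharpness and the role of the hypotheses

Take $k$ disjoint chains of $n$ transitions each, with a single method. Let the states in the same position form a block. Then A1–A4 hold. Four choices of the remaining data are instructive.

*The constant in Theorem 1 is optimal.* Give reward $\delta$ to each transition of the first chain and $0$ to all others. At the first transition of that chain,

$$Q^*-\bar Q=\Big(1-\frac1k\Big)\frac{\delta(1-\alpha^n)}{1-\alpha},$$

which tends to $\delta/(1-\alpha)$ as $k,n\to\infty$.

*The discount rate cannot vary freely within a block.* Let $k=n=2$, let all rewards be $1$, and give the two middle states discount rates $1/2$ and $1/4$. Then $\delta=0$, yet the two initial transitions have qualities $3/2$ and $5/4$. So Theorem 1 of [4] is false if read with arbitrary state-dependent rates.

*Some sampling condition is needed.* Let $k=2$ and $n=1$, with rewards $0$ and $1$, and use the rate $1/j$ at the $j$th update. The single table entry is the running mean of the rewards. If the two chains are sampled alternately in runs of lengths $1!,2!,3!,\dots$, this mean has lower limit $0$ and upper limit $1$.

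*Conditioning class by class matters.* Let $k=n=2$, with reward $1$ along one chain and $0$ along the other, and start uniformly. The first reward of an episode determines the second, so the noise is not centered given the entire history. Theorems that assume such centering do not apply directly. Condition C3 still holds, and so does Proposition 1.

## 6. Related work

Bounds of the form $\delta/(1-\alpha)$ for abstraction appear in Dearden and Boutilier [5], on whose bounds those of [4] are modeled. Comparing two concrete states through their matched successors is the idea behind bisimulation metrics [6]. Inequalities that bound a maximal error in terms of itself are standard in approximate abstraction [1]. Theorem 1 applies these ideas to the spread within a class, so it needs no Bellman equation for $\bar Q$. That equation is where A4 entered the original proof. Li and Bertsekas [10] treat much more general aggregation schemes, but their bound takes the spread of the optimal values as given.

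Convergence of rules such as (3) is classical. Watkins and Dayan [19] construct an auxiliary action-replay process. Regehr and Ayoub [12] give an elementary account of that route, quoting the Robbins–Monro theorem. The stochastic approximation route [3, 8, 16] controls an averaged noise process and confines the error to a sequence of shrinking boxes. These theorems cover more general iterations than ours.

For the fine-grained algorithm, the supermartingale in Proposition 3 is that of Robbins and Siegmund [13]. What is simplified there is the proof of negative definiteness. Temporal difference learning with linearly dependent features is studied, for ordinary Markov decision processes, by Wang and Zhang [18]. A small Lipschitz constant was used to make approximate policy iteration converge by Perkins and Precup [11]. The decreasing residual in Proposition 4 is familiar from averaged fixed-point iterations [7].

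### 6.1. Closest approaches

Theorem 2 combines three known devices.

- Evaluating the noise at the fixed point is the approach of Szepesvári and Littman [15], which [4] follows. It is also the "effective noise" of Wainwright [17].
- Absorbing a convergent noise series into the state is a form of the perturbed-state method described by Kushner and Yin [9].
- Deterministic inequalities like (7), for sequences assumed bounded, are used by Sayin et al. [14].

The closest short proof known to us is in the survey of Belomestny et al. [2, Lemma 2], and it also rests on martingale convergence. It starts from a bounded process, and it must pass from the noise series to sums weighted by products of the factors $1-\gamma_t$. The argument in [17] likewise carries an averaged noise process, together with two scalar comparison sequences.

In our proof these weighted sums and comparison sequences never arise, and boundedness is read off from (7). Probability is used once, for each class separately. We claim this economy for the proof, and no novelty for its individual ingredients.

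## 7. Conclusion

We have reproved the two error bounds and four convergence results of [4], under the hypotheses that their proofs use. The error bounds reduce to $\sigma\le\delta+\alpha\sigma$, and coarse-grained convergence reduces to $\ell\le\alpha\ell$. The fine-grained results need one supermartingale and one telescoping sum. Along the way, A4 and $\Delta$ disappear from the error bounds, the small initial rate disappears from Proposition 1, and Proposition 3 allows linearly dependent features.

We have not treated restricted policy iteration with an active trap, inexact evaluation, or a non-Lipschitz evaluation map. The proofs in [4] do not cover these cases either.

## Notes

1. Equation (14) of [4] takes $\alpha_{S'}$ outside an average over the block of $S'$, which presupposes this condition. The learning algorithms of [4] use a single discount rate, so they satisfy it.
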